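\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\finis}{~~\rule{1mm}{2mm}\par\medskip}

\title{A short proof of the lack of null controllability of the heat equation with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halanay and Pandolfi proved that the Coleman--Gurtin heat equation with a $C^1$ memory kernel is not null controllable from the boundary at any time $T$ at which the resolvent of the normalized kernel is nonzero. The earlier proofs expand the solution in eigenfunctions and then appeal to results on biorthogonal sequences or on the heat equation without memory. We replace them by one elementary induction on the decay of a localized Fourier transform. Under the same assumptions, the induction shows that every initial condition which can be steered to zero at time $T$ is of class $C^\infty$ inside the domain.
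\end{abstract}

\section{Introduction}

In the model of Coleman and Gurtin~\cite{CG}, the temperature $w=w(x,t)$ of a body with memory obeys
\begin{equation}\label{eq:CG}
w_t=\alpha\Delta w+\int_0^t M(t-s)\Delta w(s)\dd s\,,\qquad w(0)=\xi\in L^2(\Omega)\,,
\end{equation}
with $\alpha>0$. The body occupies a bounded region $\Omega\subset\mathbb R^d$, $d\geq1$, with $C^1$ boundary $\Gamma$. It is controlled through the condition
\[
w=f\quad\mbox{on }\Gamma\times(0,T)\,,\qquad f\in L^2(0,T;L^2(\Gamma))\,.
\]

We use the notions of solution and of controllability of Halanay and Pandolfi~\cite{HP14}. Solutions are defined in Section~\ref{sect:prelim}. They need not be continuous in time with values in $L^2(\Omega)$, but $A^{-1}w$ is, where $A$ is the Dirichlet Laplacian.

\begin{Definition}
An initial condition $\xi\in L^2(\Omega)$ is controllable to $0$ at time $T$ when some control $f\in L^2(0,T;L^2(\Gamma))$ produces a solution with $A^{-1}w(T)=0$.
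\end{Definition}

We write $(u\star v)(t)=\int_0^tu(t-s)v(s)\dd s$ and denote by $R$ the resolvent of the normalized kernel $M/\alpha$, that is, the solution of
\begin{equation}\label{eq:R}
R+(M/\alpha)\star R=M/\alpha\,.
\end{equation}
In~\cite{HP14} this normalization is made by rescaling time so that $\alpha=1$ before the equation for $R$ is written. It cannot be omitted, see Remark~\ref{rem:example}.

\begin{Theorem}\label{teo:main}
Let $\alpha>0$, $T>0$, $M\in C^1([0,T])$ and $R(T)\neq0$. If $\xi\in L^2(\Omega)$ is controllable to $0$ at time $T$, then $\xi\in C^\infty(\Omega)$.

In particular, some initial conditions are not controllable to $0$ at time $T$, for example the characteristic function of any ball whose closure lies in $\Omega$.
\end{Theorem}

The existence of uncontrollable initial conditions is the main theorem of~\cite{HP14} (Theorem~4 of the arXiv version). Our purpose is to give it a short and self-contained proof. The assertion on smoothness is what this proof produces.

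\subsection{Comments and references}

Lack of null controllability of~(\ref{eq:CG}) was first found for special kernels, by Guerrero and Imanuvilov~\cite{GI} and by Halanay and Pandolfi~\cite{HP12}. For general kernels, the argument of~\cite{HP14} passes to a moment problem. It rests on bounds for the eigenvalues and for the normal derivatives of the eigenfunctions, and on lower bounds for sequences biorthogonal to real exponentials.

The simplest earlier proof that we know, and the closest to ours, is in the subsequent paper~\cite{HP15} of the same authors. It covers every dimension and also distributed controls. The solution is expanded in eigenfunctions, and the resolvent kernels of the resulting Volterra equations are estimated and summed as series. This turns the question into a reachability problem for the heat equation without memory. The free evolution is then inverted on high frequencies, and interior derivative estimates for the heat equation give a contradiction. The idea that the obstruction is one of \emph{interior regularity} comes from that paper. The observation that a mode with a large eigenvalue $\lambda$ is damped only by a factor close to $-R(T)/\lambda$ is already in~\cite{HP14}. We use both ideas.

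When the memory acts on $w$ instead of $\Delta w$, Wang, Zhang and Zuazua~\cite{WZZ} describe the persistence of singularities, for analytic kernels, by a decomposition of the flow. For the same type of equation with space-dependent kernels, Souza and Vanlaere~\cite{SV} use such a decomposition to disprove observability, under conditions on the kernel at the final time.

Our proof needs no eigenfunctions, no series of iterated kernels, no duality and no regularity theorem. It follows the classical pattern of proofs of hypoellipticity: cut off, take the Fourier transform, and gain one derivative at a time. What we add is to run this induction on the solution and on its initial value \emph{together}. The final condition bounds $\xi$ in terms of $w$, and the equation then gives a better bound for $w$. The control disappears at the outset, and the integral term is treated as an error of lower order.

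\section{Preliminaries}\label{sect:prelim}

Passing from $w(t)$ to $w(t/\alpha)$ replaces $\alpha$, $T$, $M(t)$, $R(t)$ by $1$, $\alpha T$, $\alpha^{-2}M(t/\alpha)$, $\alpha^{-1}R(t/\alpha)$. The hypotheses are preserved, so we take $\alpha=1$.

By~(\ref{eq:R}), $R\in C^1([0,T])$. Formally, solving~(\ref{eq:CG}) for $\Delta w$ gives $\Delta w=w_t-R\star w_t$, and an integration by parts (MacCamy's trick) leads to
\begin{equation}\label{eq:MacCamy}
w_t=\Delta w+g\,,\qquad g=R(0)w+R'\star w-R(t)\xi\,.
\end{equation}
As in~\cite{HP14}, a \emph{solution} of~(\ref{eq:CG}) is by definition a mild solution of~(\ref{eq:MacCamy}). This means that $w\in L^2(0,T;L^2(\Omega))$ and $w(t)=Ay(t)$ for almost every $t$, where
\begin{equation}\label{eq:mild}
y(t)=e^{At}A^{-1}\xi+\int_0^te^{A(t-s)}\left[A^{-1}g(s)-Df(s)\right]\dd s
\end{equation}
and $Df\in L^2(0,T;L^2(\Omega))$ is the harmonic extension of $f$. Thus $y=A^{-1}w$ is continuous from $[0,T]$ to $L^2(\Omega)$, and the final condition is $y(T)=0$.

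We shall use only the weak form of~(\ref{eq:MacCamy}) inside $\Omega$. Let $\langle u,v\rangle=\int_\Omega uv\dd x$ and let $\varphi\in C_c^\infty(\Omega)$ be complex valued. We identify $\langle w(t),\varphi\rangle$ with its continuous representative $\langle y(t),\Delta\varphi\rangle$. Pair~(\ref{eq:mild}) with $\Delta\varphi\in{\rm dom}\,A$, move the selfadjoint semigroup onto $\Delta\varphi$, and differentiate. Since $Df$ is harmonic, $\langle Df,\Delta\varphi\rangle=0$, and we obtain
\begin{equation}\label{eq:weak}
\frac{\rm d}{{\rm d}t}\langle w,\varphi\rangle=\langle w,\Delta\varphi\rangle+\langle g,\varphi\rangle\,,\qquad
\langle w(0),\varphi\rangle=\langle\xi,\varphi\rangle\,.
\end{equation}

\subsection{Projection of the system on localized plane waves}

For $\chi\in C_c^\infty(\Omega)$ and $k\in\mathbb R^d$, let
\[
w_\chi(t)=\langle w(t),\chi e^{-ik\cdot x}\rangle\,,\qquad
\xi_\chi=\langle\xi,\chi e^{-ik\cdot x}\rangle=\widehat{\chi\xi}(k)\,.
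\]
Dependence on $k$ is left implicit. We have
\[
\Delta\left(\chi e^{-ik\cdot x}\right)=\left(-|k|^2\chi-2ik\cdot\nabla\chi+\Delta\chi\right)e^{-ik\cdot x}\,,
\]
so that~(\ref{eq:weak}) becomes
\[
w_\chi'=-|k|^2w_\chi-R(t)\xi_\chi+F_\chi\,,\qquad w_\chi(0)=\xi_\chi\,,
\]
where
\begin{equation}\label{eq:F}
F_\chi=R(0)w_\chi+R'\star w_\chi+w_{\Delta\chi}-2i\sum_{j=1}^dk_j\,w_{\partial_j\chi}\,.
\end{equation}
Variation of constants gives
\begin{equation}\label{eq:key}
w_\chi=\xi_\chi\,z+E\star F_\chi\,,\qquad\mbox{where}\quad E(t)=e^{-|k|^2t}\,,\quad z=E-E\star R\,.
\end{equation}

\section{The proof of Theorem~\ref{teo:main}}

The symbol $O(\cdot)$ refers to $|k|\to\infty$. Its constant may depend on everything except $k$, in particular on $\chi$. The first step estimates the explicit functions $E$ and $z$, and the second is the induction.

\subparagraph{Step 1: the size of $E$ and $z$.}
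For $u\in C([0,T])$ put
\[
\|u\|=\int_0^T|u(t)|\dd t+\max_{0\leq t\leq T}t\,|u(t)|\,.
\]
This norm is chosen because it bounds the final value, $|u(T)|\leq\|u\|/T$, and yet makes $E$ small although $E(0)=1$.

\begin{Lemma}\label{lemma:norm}
We have $\|u\star v\|\leq\|u\|\,\|v\|$ for $u,v\in C([0,T])$. Moreover,
\[
\|E\|=O(|k|^{-2})\,,\qquad\|z\|=O(|k|^{-2})\,,\qquad\lim_{|k|\to\infty}|k|^2z(T)=-R(T)\,.
\]
\end{Lemma}
\Proof
The identity $t(u\star v)=(tu)\star v+u\star(tv)$ gives
\[
\|u\star v\|\leq\|u\|_{L^1}\|v\|_{L^1}+\|tu\|_{L^\infty}\|v\|_{L^1}+\|u\|_{L^1}\|tv\|_{L^\infty}\leq\|u\|\,\|v\|\,.
\]
Each of the two terms of $\|E\|$ is at most $|k|^{-2}$, and $\|z\|\leq(1+\|R\|)\|E\|$. Finally, by dominated convergence,
\[
|k|^2z(T)=|k|^2e^{-|k|^2T}-\int_0^{|k|^2T}e^{-s}R\left(T-s/|k|^2\right)\dd s
\]
tends to $-R(T)$.\finis

\subparagraph{Step 2: a controllable initial condition is smooth.}
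Let $w$ be a solution with $y(T)=0$, so that $w_\chi(T)=0$ for all $\chi$ and $k$. We prove, for every integer $n\geq-2$, that
\begin{equation}\tag{$P_n$}
\|w_\chi\|=O(|k|^{-n})\qquad\mbox{for every }\chi\in C_c^\infty(\Omega)\,.
\end{equation}
Property $(P_{-2})$ holds because $w_\chi(t)=\langle y(t),\Delta(\chi e^{-ik\cdot x})\rangle$ and $y$ is bounded in $L^2(\Omega)$.

Assume $(P_n)$ and fix $\chi$. Applying $(P_n)$ to $\chi$, $\Delta\chi$ and $\partial_j\chi$ in~(\ref{eq:F}), we get $\|F_\chi\|=O(|k|^{1-n})$. Hence, by Lemma~\ref{lemma:norm},
\begin{equation}\label{eq:error}
\|E\star F_\chi\|=O(|k|^{-1-n})\,.
\end{equation}
At $t=T$, equality~(\ref{eq:key}) reads
\[
\xi_\chi\,z(T)=-(E\star F_\chi)(T)=O(|k|^{-1-n})\,.
\]
Since $|k|^2z(T)\to-R(T)\neq0$, it follows that
\begin{equation}\label{eq:xi}
\xi_\chi=O(|k|^{1-n})\,.
\end{equation}
We put~(\ref{eq:error}) and~(\ref{eq:xi}) back into~(\ref{eq:key}):
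\[
\|w_\chi\|\leq|\xi_\chi|\,\|z\|+\|E\star F_\chi\|=O(|k|^{-1-n})\,.
\]
This is $(P_{n+1})$, and the induction is complete.

So~(\ref{eq:xi}) holds for every $n$: the Fourier transform of $\chi\xi$ decays faster than every power of $|k|$. By Fourier inversion, $\chi\xi$ is of class $C^\infty$. As $\chi$ is arbitrary, $\xi$ agrees almost everywhere with a function in $C^\infty(\Omega)$. The characteristic function of a ball with closure in $\Omega$ does not, and Theorem~\ref{teo:main} is proved.\finis

The two remarks below are not needed for the proof.

\begin{Remark}{\rm
The argument also covers two variants considered in~\cite{HP15}. If a distributed control $h\in L^2(0,T;L^2(\Omega))$ is added to~(\ref{eq:CG}), then $g$ gains the term $h-R\star h$. When $h$ vanishes on $\Omega_0\times(0,T)$, with $\Omega_0\subset\Omega$ open, we take $\chi\in C_c^\infty(\Omega_0)$ throughout and conclude that $\xi\in C^\infty(\Omega_0)$. If $M$ is only in $H^1(0,T)$, then $R'\in L^2(0,T)$, and the Cauchy--Schwarz inequality gives $\|E\star R'\|=O(|k|^{-1})$. This is enough for~(\ref{eq:error}).\finis}
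\end{Remark}

\begin{Remark}\label{rem:example}{\rm
For $\alpha\neq1$, the theorem would be false if $R$ were read as the resolvent of $M$ instead of $M/\alpha$. Let $\Omega=(0,\pi)$, $T=1$ and $M=\alpha K$ with $K=b+c$. Here $b$ and $c$ are smooth, $b$ has support in $[0.35,0.4]$ and integral $1/2$, $c=0$ on $[0,0.5]$ and $c=1$ on $[0.55,1]$. Then
\[
K\star K\star K=0\ \mbox{ on }[0,1]\,,\qquad K=K\star K=1\ \mbox{ on }[0.95,1]\,.
\]
So $R(1)=0$, while the resolvent of $M$ takes the value $\alpha-\alpha^2\neq0$ at $t=1$.

This system is null controllable at time $1$. When $f=0$, an eigenfunction of $\alpha A$ with eigenvalue $-\lambda$ is multiplied by the solution of $u'=-\lambda(u+K\star u)$, $u(0)=1$. The Neumann series for $u$ has three terms, and
\[
u(1)=e^{-\lambda}-\lambda\int_0^1se^{-\lambda s}K(1-s)\dd s+\frac{\lambda^2}{2}\int_0^1s^2e^{-\lambda s}(K\star K)(1-s)\dd s\,.
\]
As $\lambda\to\infty$, the last two terms are $-1/\lambda$ and $1/\lambda$, up to $O(e^{-\lambda/30})$. Hence every free solution has final value $e^{\alpha A/30}\eta$ for some $\eta\in L^2(\Omega)$. On an interval, the heat equation without memory can be steered from any $L^2$ state to $0$, in any positive time, by $L^2$ boundary controls~\cite{FR}. Take such a control for $\eta$ and time $1/30$, and apply it on $(29/30,1)$. Since $K=0$ on $[0,0.35]$, it acts as it would without memory, and so it cancels the free solution at $t=1$.\finis}
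\end{Remark}

\begin{thebibliography}{9}

\bibitem{CG} B.D. Coleman, M.E. Gurtin, Equipresence and constitutive equations for rigid heat conductors. {\em Z. Angew. Math. Phys.\/} 18 (1967) 199--208.

\bibitem{FR} H.O. Fattorini, D.L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension. {\em Arch. Rational Mech. Anal.\/} 43 (1971) 272--292.

\bibitem{GI} S. Guerrero, O.Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory. {\em ESAIM Control Optim. Calc. Var.\/} 19 (2013) 288--300.

\bibitem{HP12} A. Halanay, L. Pandolfi, Lack of controllability of the heat equation with memory. {\em Systems Control Lett.\/} 61 (2012) 999--1002.

\bibitem{HP14} A. Halanay, L. Pandolfi, Lack of controllability of thermal systems with memory. arXiv:1304.1386 (2013), the version referred to here. Journal version: {\em Evol. Equ. Control Theory\/} 3 (2014) 485--497.

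\bibitem{HP15} A. Halanay, L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory. {\em J. Math. Anal. Appl.\/} 425 (2015) 194--211; arXiv:1404.2745.

\bibitem{SV} D.A. Souza, R. Vanlaere, Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory. arXiv:2612.26463 (2026).

\bibitem{WZZ} G. Wang, Y. Zhang, E. Zuazua, Flow decomposition for heat equations with memory. {\em J. Math. Pures Appl.\/} 158 (2022) 183--215; arXiv:2101.09867.

\end{thebibliography}
\end{document}
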